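\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tN}{\tilde{N}}

\title{Nash Equilibrium Seeking with Logarithmic Communication\\ in Locally Dense Interference Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Nash equilibrium seeking in $N$-player graphical games in which a player stores only the actions that affect his cost, and listens only to the players who take those actions. We ask how many of these interferers he must listen to, and for how long. The worst-case answer is governed by $\beta$, the largest number of pairwise non-interfering players among the interferers of one player. We prove that every interference digraph has a fixed schedule of $O(\beta\log N)$ rounds, with at most one incoming message per player and round, after which every player holds the actions of all his interferers. The schedule is designed from the whole digraph; a message may carry many actions, and a player may serve many listeners. The bound is optimal in the worst case for $\beta\le N^{1-\varepsilon}$, and optimal for every tournament. For strongly monotone Lipschitz games, it gives the rate of full-information gradient play per $O(\beta\log N)$ rounds. We also characterize the communication digraphs over which the randomized gossip algorithm of Salehisadaghiani and Pavel solves all strictly monotone Lipschitz games with compact action sets. A transitive reduction of the interference digraph is not enough. The least number of links is $\Theta(\beta N\log(1+N/\beta))$ in the worst case for $\beta\le N/2$, and $(1+o(1))N\log_2N$ for almost all tournaments.
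\end{abstract}

\section{Introduction}
In a graphical game, the cost of a player depends on the actions of his in-neighbors in an interference digraph $G_I$. Salehisadaghiani and Pavel \cite{SP} proposed a gossip algorithm for finding a Nash equilibrium (NE) in which each player keeps estimates of these actions only. The estimates travel over a communication digraph $G_C\subseteq G_I$. Memory is then as small as the game allows, but relaying is restricted: the action of player $l$ can pass only through players whom $l$ affects.

It is stated in \cite{SP} that $G_C$ need only contain a transitive reduction of $G_I$. Such a reduction preserves reachability, but not reachability through the players who store a given action, and we show that the algorithm can fail on it. This raises a quantitative question. \emph{How many of his interferers must a player listen to, and how soon can he hear from all of them?} If no two interferers of a player are adjacent, he must listen to each one. If they are densely interconnected, he may use a few as relays. However, the relays depend on relays of their own, and these choices must fit together for all $N$ actions at once.

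\noindent\emph{Literature review.} The undirected version of the algorithm, with a condition on triangle-free subgraphs, is studied in \cite{SP2}. Linear convergence over digraphs is proved in \cite{BG} for players who estimate all actions. The closest work is the estimation network design of Bianchi and Grammatico \cite{END}. They assume that each action is estimated along a rooted graph, and prove linear convergence of a synchronous method. Our Definition~\ref{def:suff} is their condition in the case of minimal memory. We are not aware of earlier bounds on the links or the time needed to meet it.

Undirected networks in which each message stays among its subscribers are known as topic-connected overlays \cite{CMTV}. The task of learning the values of all neighbors with one call per round is known as local broadcast. It is solved in $O(\log^3N)$ rounds in \cite{CHKM} and in $O(\log^2N)$ rounds in \cite{H}. Those algorithms need no knowledge of the topology, but they use two-way exchanges and let every node relay every value. Neither is available here.

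Our proofs use known bounds on domination in digraphs \cite{HLNT}, Erd\H{o}s's argument for random tournaments \cite{Erdos}, random pivoting as in \cite{ACN}, and random delays with the local lemma as in \cite{LMR}. Collecting values at intermediate nodes before distributing them also resembles the fireworks technique of \cite{CPS}.

\noindent\emph{Contributions.} Let $\beta$ be the largest size of an independent set inside one in-neighborhood of $G_I$. Our main result, Theorem~\ref{thm:main}, gives a schedule of $O(\beta\log N)$ rounds that delivers every action to every player it affects, and to no one else. In each round a player reads one message at most. The schedule depends on $G_I$ only and is fixed in advance. In the worst case, some players need $\Omega(\beta\log(1+N/\beta))$ distinct sources, however much time is allowed (Theorem~\ref{thm:lower}). For $\beta\le N^{1-\varepsilon}$, one design is therefore worst-case optimal in both links and time, up to a factor depending on $\varepsilon$. On any tournament, a step of full-information gradient play takes $O(\log N)$ rounds, while direct polling takes at least $(N-1)/2$.

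We also treat the unmodified algorithm of \cite{SP}. Theorem~\ref{thm:criterion} gives the exact condition on $G_C$ for convergence in strictly monotone games. Theorem~\ref{thm:ring} gives a local rule that meets this condition with the worst-case optimal order of links. For almost all tournaments, the rule is optimal to first order.

Section~\ref{sec:problem} sets up the game. Sections~\ref{sec:async} and \ref{sec:conv} treat randomized gossip. Sections~\ref{sec:sched} and \ref{sec:alg2} introduce schedules and the resulting algorithm, and Section~\ref{sec:main} proves the main theorem. Lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:concl} concludes.

\section{Problem Statement: Game With Interference-Limited Memory}\label{sec:problem}
Let $V=\{1,\dots,N\}$, with $N\ge3$, be the set of players. The interference digraph $G_I(V,E_I)$ has no loops, and it may have edges in both directions between two players. We use the following notation.
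\begin{itemize}
\item $N_i=\{l:(l,i)\in E_I\}$: the interferers of player $i$, with $d_i=|N_i|$ and $\tN_i=N_i\cup\{i\}$.
\item $\Omega_i\subset\mathbb{R}$: the action set of player $i$, with $\Omega=\prod_i\Omega_i$ and Euclidean projection $T_{\Omega_i}$.
\item $J_i$: the cost of player $i$, a function of $(x_l)_{l\in\tN_i}$.
\item $F(x)=[\nabla_{x_i}J_i(x)]_{i\in V}$: the pseudo-gradient.
\end{itemize}

\begin{assumption}\label{as:game}
Each $\Omega_i$ is a non-empty compact interval. Each $J_i$ is continuous, and is convex and $C^1$ in $x_i$. The map $F$ is $\rho$-Lipschitz and strictly monotone on $\Omega$.
\end{assumption}
The game then has a unique NE $x^*$, and $x_i^*=T_{\Omega_i}[x_i^*-aF_i(x^*)]$ for all $i\in V$ and $a>0$.

\begin{assumption}\label{as:comm}
Player $i$ holds an estimate $\tilde x^i_l\in\Omega_l$ only for $l\in\tN_i$, with $\tilde x^i_i=x_i$. The communication digraph $G_C$ is a spanning subdigraph of $G_I$.
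\end{assumption}
We write $N_C^{\rm in}(i)$ for the in-neighbors of $i$ in $G_C$, and call the edges of $G_C$ \emph{links}.

\begin{definition}\label{def:suff}
$G_C$ is \emph{sufficient} if, for every $(l,i)\in E_I$, it contains a path from $l$ to $i$ all of whose vertices $j$ satisfy $l\in\tN_j$.
\end{definition}
By considering the last edge of each such path, we see that a sufficient $G_C$ satisfies
\begin{equation}\label{eq:cover}
N_i\subseteq\bigcup_{j\in N_C^{\rm in}(i)}\tN_j\qquad\forall i\in V.
\end{equation}

\begin{definition}
A set of players is \emph{independent} if $G_I$ has no edge inside it. The \emph{local independence number} $\beta$ is the least positive integer such that no $N_i$ contains an independent set of $\beta+1$ players.
\end{definition}

\begin{remark}
The number $\beta$ can be small when the degrees are large. Every tournament has $\beta=1$. For another example, place transmitters in the plane with arbitrary ranges, and let each interfere with all players within its range. If two interferers of $i$ lie in one $60^\circ$ sector at $i$, the farther one reaches the nearer one. Hence $\beta\le6$.
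\end{remark}

The number $\beta$ enters our upper bounds only through the next lemma. Its part iii) is the fractional domination bound of \cite{HLNT}.

\begin{lemma}\label{lem:turan}
Let $D$ be a non-empty subset of some $N_i$, and let $m=|D|$.
\begin{enumerate}[i)]
\item The average of $|\tN_j\cap D|$ over $j\in D$ is at least $(m+\beta)/(2\beta)$.
\item More than $m/2$ players $j\in D$ satisfy $|\tN_j\cap D|\ge m/(4\beta)$. We call them the \emph{pivots} of $D$.
\item There is a distribution for $j\in D$ under which $\Prob(l\in\tN_j)\ge1/(2\beta)$ for every $l\in D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q$ be a distribution on $D$. By the Motzkin--Straus theorem \cite{MS}, two independent samples from $q$ are equal or adjacent with probability at least $1/\beta$. Each adjacent pair carries an edge in at least one direction, so
\[
\sum_{j\in D}q_j\,q(\tN_j\cap D)\ge\frac1{2\beta}+\frac12\sum_{j\in D}q_j^2 .
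\]
Uniform $q$ gives i). For every $q$, some $j$ has $q(\tN_j\cap D)\ge1/(2\beta)$, and the minimax theorem gives iii). If the set $D'$ of non-pivots is non-empty, i) yields $j\in D'$ with $|D'|/(2\beta)<|\tN_j\cap D'|<m/(4\beta)$. This proves ii).
\end{proof}

Our first objective is to find a sparse $G_C$ over which the gossip algorithm of \cite{SP} reaches $x^*$.

\section{Asynchronous Gossip-based Algorithm over a Sparse Digraph}\label{sec:async}
We recall the algorithm of \cite[Section 6]{SP}, which we call \textbf{Algorithm 1}.

\noindent 1- \textbf{\emph{Initialization Step:}} The actions and estimates take arbitrary feasible values.

\noindent 2- \textbf{\emph{Gossiping Step:}} At iteration $k\ge1$, a uniformly random player $i=i_k$ picks a uniformly random $j\in N_C^{\rm in}(i)$. He sets
\[
\tilde x^i_l\leftarrow\tfrac12(\tilde x^i_l+\tilde x^j_l)\qquad\forall l\in N_i\cap\tN_j .
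\]
He skips this step if $N_C^{\rm in}(i)$ is empty.

\noindent 3- \textbf{\emph{Local Step:}} Let $\nu_k(i)$ be the number of $t\le k$ with $i_t=i$. Player $i=i_k$ sets
\[
x_i\leftarrow T_{\Omega_i}\big[x_i-\nu_k(i)^{-1}\nabla_{x_i}J_i(\tilde x^i)\big],
\]
and the next iteration starts from step 2.

We select $G_C$ by the following \textbf{ring rule}. The players are placed on a ring in uniformly random order. Each player $i$ starts with $D=N_i$ and repeats two operations until $D$ is empty.
\begin{enumerate}
\item Walking backward from $i$ along the ring, find the first member $j$ of $D$, and add the link $(j,i)$.
\item Delete the members of $\tN_j$ from $D$.
\end{enumerate}
Player $i$ needs to know only the edges inside $N_i$ and the positions on the ring. Greedy covering alone would give \eqref{eq:cover}. The common ring prevents players from waiting for an action from one another in a cycle.

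\section{Convergence and the Number of Links}\label{sec:conv}
We use the following form of the Robbins--Siegmund theorem \cite{RS}.

\begin{lemma}\label{lem:RS}
Let $\Phi_k,\zeta_k,\eta_k$ be non-negative random variables adapted to a filtration $\mathcal M_k$. Suppose that $\E[\Phi_{k+1}|\mathcal M_k]\le\Phi_k-\zeta_k+\eta_k$ and $\sum_k\eta_k<\infty$ almost surely (a.s.). Then a.s.\ $\Phi_k$ converges and $\sum_k\zeta_k<\infty$.
\end{lemma}

\begin{theorem}\label{thm:criterion}
Under Assumption~\ref{as:comm}, Algorithm 1 converges a.s.\ to the NE, for every game on $G_I$ satisfying Assumption~\ref{as:game} and every initialization, if and only if $G_C$ is sufficient.
\end{theorem}
\begin{proof}
Let $G_C$ be sufficient. In this proof, $C$ denotes constants that depend on the game and the digraphs. Let $\mathcal M_k$ be generated by the choices before iteration $k$. Let $\epsilon_k=\max_{i,\,l\in\tN_i}|\tilde x^i_l-x_l|$ at the start of iteration $k$.

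The gossiping step multiplies the vector of errors by a substochastic matrix. The local step then changes each error by at most $C/\nu_k(i_k)$. Since $\nu_k(i_k)-1$ is binomial with parameters $k-1$ and $1/N$, we have $\E[1/\nu_k(i_k)]\le N/k$.

Fix a list of all links, repeated $N$ times, and let $n_0$ be its length. Any $n_0$ consecutive iterations follow this list with some probability $q>0$, independently of the past. In that event the paths of Definition~\ref{def:suff} are traversed in order. Each estimate then puts weight at least $2^{-n_0}$ on the true action, so the product of the error matrices has row sums at most $1-2^{-n_0}$. Therefore
\[
\E\epsilon_{k+n_0}\le(1-q2^{-n_0})\,\E\epsilon_k+C/k .
\]
This gives $\E\epsilon_k=O(1/k)$, and hence $\sum_k\epsilon_k/k<\infty$ a.s.

Put $a_{k,i}=1/(1+\nu_{k-1}(i))$ and $\Phi_k=\|x(k)-x^*\|^2$. We use non-expansiveness of the projection and the fixed-point equation for $x^*$, average over $i_k$, and replace $a_{k,i}$ by $N/k$ in the inner product. This yields
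\[
\E[\Phi_{k+1}|\mathcal M_k]\le\Phi_k-\frac2k\big(F(x(k))-F(x^*)\big)^T(x(k)-x^*)+C\sum_i\Big(a_{k,i}\epsilon_k+a_{k,i}^2+\Big|a_{k,i}-\frac Nk\Big|\Big).
\]
By Hoeffding's inequality and Borel--Cantelli, $\nu_k(i)=k/N+O(k^{3/4})$ a.s. Thus $a_{k,i}=N/k+O(k^{-5/4})$, and the last term is summable a.s. By Lemma~\ref{lem:RS}, $\Phi_k$ converges and the inner product tends to zero along a subsequence. Compactness and strict monotonicity give $\Phi_k\to0$.

Conversely, suppose that an edge $(l,i)$ has no path as in Definition~\ref{def:suff}. Let $S\ni i$ be the set of out-neighbors of $l$ in $G_I$ that have no such path. Members of $S$ average their estimates of $x_l$ only with other members of $S$. If these estimates start at $1$, they remain at $1$. Take $\Omega_j=[-1,1]$ and $J_j=x_j^2/2+\sum_{u\in N_j}x_u$ for all $j$, and add $-x_ix_l/2$ to $J_i$. This game satisfies Assumption~\ref{as:game} and has $x^*=0$. If $x_i$ starts at $1/2$, it never moves.
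\end{proof}

\begin{remark}
Let $G_I$ be the cycle $1\to2\to3\to4\to1$ together with the edges $(1,4)$ and $(2,4)$. Its transitive reduction, in the usual sense and in the sense of \cite[Definition 3]{SP}, is the cycle. On the cycle, player 4 listens only to player 3, who does not store $x_1$. So \eqref{eq:cover} fails, and Lemma~3 and Theorem~4 of \cite{SP} do not hold as stated. Theorem~\ref{thm:criterion} shows that convergence is restored when their Assumption~6 is replaced by sufficiency.
\end{remark}

\begin{theorem}\label{thm:ring}
The ring rule always produces a sufficient $G_C$, and
\[
\E|N_C^{\rm in}(i)|\le\frac{\ln(1+d_i/\beta)}{\ln\frac{2\beta}{2\beta-1}}\le2\beta\ln\Big(1+\frac{d_i}{\beta}\Big)\qquad\forall i\in V.
\]
In particular, every $G_I$ has a sufficient $G_C$ with at most $2\beta N\ln(1+N/\beta)$ links. Every tournament has one with at most $N\log_2\frac{N+1}2$ links.
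\end{theorem}
\begin{proof}
Let $(l,i)\in E_I$, and let $(j,i)$ be the link whose addition deletes $l$ from $D$. If $j=l$, this link is the required path. Otherwise $(l,j)\in E_I$, and $j$ lies strictly between $l$ and $i$ on the ring. Induction on the forward distance from $l$ gives a path from $l$ to $j$, which we extend by $(j,i)$.

Permuting the members of the current set $D$ among their positions does not affect the earlier choices of player $i$. So his next choice is uniform in $D$. By Lemma~\ref{lem:turan}\,i), it changes $m=|D|$ to a number $m'$ with
\[
\E[m'+\beta]\le\big(1-\tfrac1{2\beta}\big)(m+\beta).
\]
For $f(m)=\ln(1+m/\beta)/\ln\frac{2\beta}{2\beta-1}$, Jensen's inequality gives $\E f(m')\le f(m)-1$. Induction on $m$ proves the bound. For a tournament, $f(d_i)=\log_2(1+d_i)$ and the mean of the $d_i$ is $(N-1)/2$, so concavity gives the last claim.
\end{proof}

\section{Game With Scheduled Communication}\label{sec:sched}
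Theorem~\ref{thm:ring} does not control time, since its paths may be long. Averaging causes a further delay that no choice of $G_C$ removes.

\begin{remark}\label{rem:avg}
Let $G_I$ be complete, and freeze the actions. Trace the estimates of player $i$ backward through $k$ iterations of Algorithm 1, by a walk that moves from $i_t$ to the selected in-neighbor with probability $1/2$. The weight of $x_l$ in $\tilde x^i_l$ is the probability that this walk visits $l$. The walk makes at most $k/(2N)$ moves in expectation. Hence the expected weight, averaged over $l\ne i$, is at most $k/(2N(N-1))$. To reach the value $1/2$, the algorithm needs $N-1$ iterations per player.
\end{remark}

We therefore let the players copy fresh values in a prescribed order. The set $K_i$ below records whose current actions player $i$ holds.

\begin{definition}
A \emph{schedule} is a finite sequence of rounds. In each round, each player $i$ \emph{pulls} from at most one $j\in N_i$. Initially $K_i=\{i\}$, and a pull has the effect
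\[
K_i\leftarrow K_i\cup(K_j\cap N_i),
\]
with $K_j$ taken at the start of the round. The schedule is \emph{complete} if it ends with $K_i=\tN_i$ for all $i$.
\end{definition}

A pull may carry several actions, as in Algorithm 1, and several players may pull from the same source. A round can also be executed as at most $N$ single pulls in any order, because the sets $K_i$ only grow. The pairs used by a complete schedule form a sufficient $G_C$, whose in-degrees are at most the number of rounds.

Our second objective is to find a short complete schedule.

\section{Scheduled Gossip-based Algorithm}\label{sec:alg2}
Given a complete schedule, \textbf{Algorithm 2} runs in epochs $t=0,1,\dots$, with a step size $\alpha>0$.

\noindent 1- \textbf{\emph{Initialization Step:}} At the start of an epoch, player $i$ sets $K_i=\{i\}$.

\noindent 2- \textbf{\emph{Gossiping Step:}} The players run the schedule. When $i$ pulls from $j$, he sets
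\[
\tilde x^i_l\leftarrow\tilde x^j_l\qquad\forall l\in K_j\cap N_i .
\]

\noindent 3- \textbf{\emph{Local Step:}} Every player sets $x_i(t+1)=T_{\Omega_i}[x_i(t)-\alpha\nabla_{x_i}J_i(\tilde x^i)]$.

The sets $K_i$ evolve in the same way in every epoch, so they can be computed in advance. Each gossip update is a row stochastic matrix with entries $0$ and $1$. Assumption~\ref{as:comm} is respected throughout.

\section{Convergence of the Scheduled Algorithm}\label{sec:main}
Call $Y\subseteq V$ \emph{solved} if $\tN_i\cap Y\subseteq K_i$ for every $i\in Y$. Two solved sets can be merged in $O(\beta\log N)$ rounds by greedy covering and Lemma~\ref{lem:turan}\,i). Repeated halving therefore gives a complete schedule of $O(\beta\log^2N)$ rounds. To reach the optimal order, we proceed in three steps.
\begin{enumerate}
\item Each player can gather a prescribed set of actions quickly, provided that no action is requested too often (Lemma~\ref{lem:gather}).
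\item Any set of players has a subset of at least half its size that can be solved quickly (Lemma~\ref{lem:half}).
\item Logarithmically many solved sets can be merged at the same order of cost as two (Lemma~\ref{lem:merge}).
\end{enumerate}
From now on all implied constants are absolute, and
\[
b=4\beta,\qquad\tau=\lceil(b+1)\ln N\rceil+1,\qquad R=24\tau .
\]
Note that $4\le b\le4N$, that $(1-1/b)^\tau\le1/N$, and that $(1+1/b)^{\tau-1}\ge N$.

We use the symmetric Lov\'asz local lemma \cite{AS}. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but $d$ of the others. If $ep(d+1)\le1$, then with positive probability none of them occurs.

\begin{lemma}\label{lem:gather}
Let $Y\subseteq V$, and let $A_i\subseteq N_i\cap Y$ for $i\in Y$. Suppose that each player lies in at most $R$ of these sets. Then there is a schedule of $O(\tau)$ rounds, involving only players in $Y$, after which $A_i\subseteq K_i$ for all $i\in Y$.
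\end{lemma}
\begin{proof}
A \emph{task} is a pair $(v,D)$ with $D\subseteq N_v$. Its \emph{owner} is $v$, and it is \emph{done} when $D\subseteq K_v$. Let $m=|D|>0$, and let $j$ be a pivot of $D$. Let $D'$ consist of the $\lceil m/b\rceil-1$ smallest members of $N_j\cap D$; there are enough of them by the definition of a pivot. To \emph{split} the task at $j$ is to replace it by
\[
(j,D')\qquad\text{and}\qquad\big(v,\,D\setminus(D'\cup\{j\})\big).
\]
Both new sets have at most $(1-1/b)m$ elements. Once both new tasks are done, a pull by $v$ from $j$ completes the old one. We start with the tasks $(i,A_i)$, and put
\[
M=\lceil2R(\tau+1)\ln(2N+1)\rceil .
\]

\smallskip\noindent\textbf{Claim 1}: The initial tasks can be reduced, at a cost of $2\tau$ rounds, to tasks of size at most $M$. In the new family, each player owns at most two tasks and lies in the sets of at most $R$ tasks.

\noindent\textbf{Proof of Claim 1}: Each player $j$ who lies in some $A_i$ \emph{reserves} himself for one such $i$, uniformly and independently. Every set obtainable from $A_i$ by splits is described by at most $\tau$ choices of a pivot and a side. So there are at most $(2N+1)^\tau$ such sets. By Lemma~\ref{lem:turan}\,ii), such a set of size greater than $M$ has no pivot reserved for $i$ with probability at most
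\[
e^{-M/(2R)}\le(2N+1)^{-\tau-1}.
\]
By a union bound, we can fix the reservations so that this happens for no $i$ and no set.

Now perform $\tau$ steps. In each step, split every task of size greater than $M$ at a pivot reserved for the index $i$ from which the task descends. At the end all sizes are at most $M$. At all times, the tasks descending from $(i,A_i)$ have disjoint sets and distinct owners, and each owner other than $i$ is reserved for $i$. So each player owns at most two tasks. When the final tasks are done, we perform the pulls of the $\tau$ steps in reverse order, using two rounds per step. This proves Claim 1.

\smallskip
It remains to complete the small tasks. Splitting a task $(v,D)$ until all sets are empty gives a tree on $D\cup\{v\}$ with root $v$. In this tree, each pivot used is a child of the owner of the task that it splits. The task is done if every player pulls from his children after they have finished their own pulls.

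Let $s_j$ and $c_j$ be the numbers of proper descendants and of children of $j$. If $j$ is a child of $u$, then $s_j<s_u/b$. For a task of size at most $M$, the depth is therefore at most
\[
g=1+\lfloor\log_bM\rfloor .
\]
A split lowers the size $m$ of the owner's task by $\lceil m/b\rceil\ge(m+b)/(2b)$. So it multiplies $m+b$ by at most $1-1/(2b)$. It follows that
\begin{equation}\label{eq:children}
c_j\le2b\ln(1+s_j/b),\qquad e^{c_j/(4b)}\le1+w_j,\qquad\text{where }w_j=\sqrt{1+s_j/b}-1 .
\end{equation}

\smallskip\noindent\textbf{Claim 2}: Every task $(v,D)$ has a random tree such that $\E w_j\le6/b$ for all $j\in D$.

\noindent\textbf{Proof of Claim 2}: We first show that every tree of every task $(v,D)$ satisfies
\begin{equation}\label{eq:total}
\sum_{j\in D}w_j\le3|D|/b .
\end{equation}
Let each $j\in D$ with $s_j\ge1$ distribute $w_j$ equally among his descendants. Each receives at most $\min\{1/(2b),(bs_j)^{-1/2}\}$. The successive ancestors in $D$ of a given player have $s_j$ at least $1,b,b^2,\dots$. Since $b\ge4$, he receives in total at most
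\[
\frac1{2b}+\sum_{a\ge1}b^{-(a+1)/2}\le\frac3b .
\]
This proves \eqref{eq:total}.

By the minimax theorem, it suffices to find, for each vector $y\ge0$ on $D$, a tree with $\sum_jy_jw_j\le(6/b)\sum_jy_j$. We always split at a pivot with the least $y_j$. Fix $t\ge0$, and let $S=\{j\in D:y_j>t\}$. Call a task of this recursion \emph{heavy} if more than half of its set lies in $S$. If a task is split at $j\in S$, then all its pivots lie in $S$, so it is heavy by Lemma~\ref{lem:turan}\,ii).

Consider the heavy tasks that descend from no other heavy task. Their sets are disjoint, cover $S$, and have total size at most $2|S|$. Applying \eqref{eq:total} to each of them gives $\sum_{j\in S}w_j\le6|S|/b$. Integration over $t$ proves Claim 2.

\smallskip
For each small task, draw a tree as in Claim 2 and a uniform delay $\delta\in\{1,\dots,g\}$, all independently. We use $2g-1$ phases. A player at depth $d\le g-1$ in a tree pulls from his children in phase $\delta+g-1-d$. His children have then finished, so all tasks get done.

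Let $\xi_{j,\phi}$ count the pulls of player $j$ in phase $\phi$, in trees of which he is not the root. There are at most $R$ such trees. Given one of them, its pulls by $j$ fall in phase $\phi$ with probability at most $1/g$. By \eqref{eq:children} and Claim 2,
\[
\E e^{\xi_{j,\phi}/(4b)}\le\Big(1+\frac6{bg}\Big)^R\le e^{6R/(bg)} .
\]
Markov's inequality gives
\[
\Prob\Big(\xi_{j,\phi}>\frac{24R}g+4b\ln(6gRM)\Big)\le\frac1{6gRM}.
\]
Each of these events is determined by the random choices of at most $R$ tasks. Each task affects at most $(2g-1)M$ events. By the local lemma, we can fix the choices so that none of the events occurs.

As a root, a player makes at most $4b\ln(1+M)$ further pulls, by Claim 1 and \eqref{eq:children}. Since $b,g,R\le M$, each phase fits into $O(R/g+b\ln M)$ rounds. All phases together take $O(R+bg\ln M)$ rounds. Finally, $M=O(b^2\ln^3N)$, so
\[
g\ln M\le\frac{2\ln^2M}{\ln b}=O\big(\ln b+(\ln\ln N)^2\big)=O(\ln N).
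\]
The total number of rounds is $O(\tau)$.
\end{proof}

In the next lemma, players become relays at a geometrically increasing rate. Each player obtains actions from earlier relays and gathers the rest by Lemma~\ref{lem:gather}. Players who would be overloaded are set aside.

\begin{lemma}\label{lem:half}
Every non-empty $X\subseteq V$ has a subset $Y$ with $|Y|\ge|X|/2$ that is solved by a schedule of $O(\tau)$ rounds involving only players in $Y$.
\end{lemma}
\begin{proof}
Let $p_r=\min\{1,(1+1/b)^{r-1}/N\}$, so that $p_\tau=1$. We maintain a pool $P$ and sets $D_i\subseteq N_i\cap P$ for $i\in P$. Initially $P=X$, $D_i=N_i\cap X$, and $B_i=\emptyset$. In each slot $r=1,\dots,\tau$, we do the following.
\begin{enumerate}
\item \emph{Dismiss.} Charge each $v\in P$ the amount
\[
p_r\big(|D_v|+|\{i\in P:v\in D_i\}|\big).
\]
Then remove every player whose accumulated charge exceeds $8\tau$ from $P$ and from the sets $D_i$.
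\item \emph{Draw.} Put each member of $P$ into a new set $Z$ independently with probability $p_r$. For each $i\in P$, add $D_i\cap Z$ to $B_i$. For each $i\in Z$, record $A_i=D_i\setminus Z$.
\item \emph{Adopt.} Each $i\in P\setminus Z$ with $D_i\cap Z\ne\emptyset$ chooses a uniform $j\in D_i\cap Z$ as his \emph{relay for slot $r$}. He replaces $D_i$ by $D_i\setminus(Z\cup N_j)$. Finally, remove $Z$ from $P$.
\end{enumerate}
Let $Y$ be the set of all drawn players. Every member of $X$ is either drawn or dismissed.

\smallskip\noindent\textbf{Claim 1}: $\Prob(|Y|<|X|/2)\le1/2$.

\noindent\textbf{Proof of Claim 1}: Fix $i\in X$. Let $u_r=p_r|D_i|$ at the start of slot $r$, with $u_r=0$ if $i$ has left the pool. We show that $\E u_r\le1$. This is clear for $r=1$.

Condition on the history through the dismissals of slot $r$, and let $u\le u_r$ be the value of $p_r|D_i|$ at that moment. If $i$ is drawn, then $u_{r+1}=0$. Given that he is not drawn, he adopts a relay with probability at least $1-e^{-u}$, and by symmetry the relay is uniform in $D_i$. By Lemma~\ref{lem:turan}\,i), it removes on average at least a fraction $2/b$ of $D_i$. The conditional expectation of $u_{r+1}$ is therefore at most
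\[
\Big(1+\frac1b\Big)\Big(u-\frac2b\,u(1-e^{-u})\Big)\le\Big(1+\frac1b\Big)\Big(\Big(1-\frac2b\Big)u_r+\frac2{eb}\Big),
\]
where we used $ue^{-u}\le1/e$. If $\E u_r\le1$, this gives $\E u_{r+1}\le(1+1/b)(1-1/b)\le1$.

The total charge in slot $r$ is $2p_r\sum_{i\in P}|D_i|$. So the expected total charge over all slots is at most $2\tau|X|$, and the expected number of dismissals is at most $|X|/4$. Markov's inequality proves Claim 1.

\smallskip\noindent\textbf{Claim 2}: With probability greater than $1/2$, every $v\in X$ has $|B_v|\le R$ and lies in at most $R$ of the sets $A_i$.

\noindent\textbf{Proof of Claim 2}: Let $L$ be either $|B_v|$, or the number of players $i$ who are drawn while $v\in D_i$. In each slot, given the history through the dismissals, the increment of $L$ is binomial. Its mean is at most the charge of $v$ in that slot, and is zero once $v$ has left the pool. Hence these means add up to at most $8\tau$ along every history.

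A binomial variable $\xi$ with mean $\theta$ has $\E2^\xi\le e^\theta$. Successive conditioning gives $\E2^L\le e^{8\tau}$, and so
\[
\Prob(L>24\tau)\le(e/8)^{8\tau}\le N^{-8}.
\]
A union bound over the at most $2N$ variables proves Claim 2.

\smallskip
Fix an outcome in which $|Y|\ge|X|/2$ and the conclusion of Claim 2 holds. The schedule has three stages.
\begin{enumerate}[(a)]
\item Each $i\in Y$ pulls from every member of $B_i\subseteq Y$. This takes $R$ rounds.
\item Lemma~\ref{lem:gather} is applied to the sets $A_i\cap Y$.
\item For $r=1,\dots,\tau$, in one round, each $i\in Y$ pulls from his relay for slot $r$, if he has one.
\end{enumerate}
We show by induction on $r$ that a player $i$ drawn in slot $r$ has $N_i\cap Y\subseteq K_i$ before round $r$ of stage (c). Let $l\in N_i\cap Y$. Then $l$ starts in $D_i$ and is never dismissed. If $l\in B_i\cup A_i$, stage (a) or (b) delivers his action. Otherwise $l$ left $D_i$ in a slot $r'<r$, because $l\in N_j$ for the relay $j$ of that slot. This $j$ was drawn in slot $r'$. By induction, $l\in K_j$ before round $r'$, which is the round in which $i$ pulls from $j$. Thus $Y$ is solved.
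\end{proof}

\begin{lemma}\label{lem:merge}
If $V$ is partitioned into solved sets $Y_1,\dots,Y_h$, then $2\beta h+2\tau$ further rounds suffice to solve $V$.
\end{lemma}
\begin{proof}
For each $i$ and each non-empty set $N_i\cap Y_a$, draw $2\beta$ samples from the distribution given by Lemma~\ref{lem:turan}\,iii). All samples are independent. Player $i$ pulls from his samples, which takes at most $2\beta h$ rounds.

Let $K_i'$ consist of $i$ and of all the sets $\tN_j\cap Y_a\cap N_i$, where $j$ is a sample of $i$ from $Y_a$. Since each $Y_a$ is solved, we now have $K_i'\subseteq K_i$. The sets $K_i'$ are independent of one another. For every $l\in\tN_i$,
\[
\Prob(l\in K_i')\ge1-\big(1-\tfrac1{2\beta}\big)^{2\beta}>\tfrac12 .
\]

Next, each player $i$ starts with $D=N_i$ and repeats the following for $2\tau$ rounds, or until $D$ is empty. He chooses $j\in D$ maximizing $|\tN_j\cap D|$, with ties broken by label. He pulls from $j$, and deletes the members of $K_j'$ from $D$. Every deleted player belongs to $K_i$ after the pull.

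Since $j\in K_j'$, no player is chosen twice by $i$. Each choice depends only on the sets $K'_{j'}$ of his earlier choices $j'$. So, given those sets, $K_j'$ still has its original distribution. By Lemma~\ref{lem:turan}\,i), each pull deletes on average at least $|D|/b$ players. At the end,
\[
\E|D|\le(N-1)(1-1/b)^{2\tau}<1/N .
\]
Summing over $i$, we find an outcome of the samples in which all the final sets are empty.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that every interference digraph with $N\ge3$ players and local independence number $\beta$ has a complete schedule of at most $C_0\beta\ln N$ rounds.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:half} to $V$, then to the remaining players, and so on. This partitions $V$ into $h\le1+\log_2N$ sets. Their schedules involve disjoint groups of players, so they can run simultaneously in $O(\tau)$ rounds. Lemma~\ref{lem:merge} adds $2\beta h+2\tau=O(\beta\ln N)$ rounds.
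\end{proof}

\begin{corollary}
Let Assumptions~\ref{as:game} and \ref{as:comm} hold, and let $F$ be $\mu$-strongly monotone. Run Algorithm 2 with $\alpha=\mu/\rho^2$ over the links of the schedule of Theorem~\ref{thm:main}. Then
\[
\|x(t)-x^*\|^2\le(1-\mu^2/\rho^2)^t\,\|x(0)-x^*\|^2 .
\]
Each epoch takes at most $C_0\beta\ln N$ rounds, and each player listens to at most $C_0\beta\ln N$ players in all.
\end{corollary}
\begin{proof}
After the gossiping step all estimates are exact, so $x(t+1)=T_\Omega[x(t)-\alpha F(x(t))]$. This map fixes $x^*$, and it multiplies squared distances by at most $1-2\alpha\mu+\alpha^2\rho^2$.
\end{proof}
The local step may be replaced by any method that uses evaluations of $F$ and coordinatewise updates, such as the extragradient method. Each evaluation costs one epoch.

\section{Worst-Case Examples}\label{sec:lower}
\subsection{Tournaments and Groups of Tournaments}
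The following bounds hold under Assumption~\ref{as:comm}. Part i) adapts the argument of Erd\H{o}s \cite{Erdos}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[i)]
\item Let $G_I$ be a uniformly random tournament. With probability tending to $1$ as $N\to\infty$, every player has in-degree at least $\lfloor\log_2N-2\log_2\log_2N\rfloor$ in every sufficient $G_C$.
\item There is an absolute constant $c>0$ with the following property. For all $1\le\beta\le N/2$, some strongly connected $G_I$ with local independence number $\beta$ has $\lfloor N/2\rfloor$ players whose in-degree in every sufficient $G_C$ is at least $c\beta\ln(1+N/\beta)$.
\item For every $G_I$, a complete schedule has at least $\log_2(1+\max_id_i)$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
i) Put $k=\lfloor\log_2N-2\log_2\log_2N\rfloor-1$. Fix a player $i$ and a set $S$ of $k$ other players. Each remaining player $l$, independently, has an edge to $i$ and an edge from every member of $S$ with probability $2^{-k-1}\ge(\log_2N)^2/N$. Such an $l$ lies in $N_i$ but in no $\tN_j$ with $j\in S$. The probability that some pair $(i,S)$ has no such $l$ is at most
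\[
N^{k+1}\exp\big(-(N-k-1)2^{-k-1}\big)\le\exp\big((\ln2-1+o(1))(\log_2N)^2\big)\to0 .
\]
Outside this event, \eqref{eq:cover} forces every in-degree to exceed $k$.

ii) By the proof of i), there is $c'>0$ such that, for every $s\ge1$, some tournament on $s$ players cannot be covered by fewer than $c'\ln(1+s)$ of its sets $\tN_j$. Divide $V$ into a set $U$ of $\lceil N/2\rceil$ players and a set $W$ of $\lfloor N/2\rfloor$ players. Split $U$ into $\beta$ groups of nearly equal size, each of size at least $N/(4\beta)$. Put such a tournament on each group.

Add all edges from $U$ to $W$. Give each member of $U$ exactly one edge from $W$, using every member of $W$ at least once. The resulting digraph is strongly connected. The interferers of a member of $U$ are pairwise adjacent, and $N_i=U$ for $i\in W$. So the local independence number is $\beta$.

For $j\in U$, the set $\tN_j\cap U$ lies inside the group of $j$. By \eqref{eq:cover}, each $i\in W$ needs at least $c'\ln(1+N/(4\beta))\ge\frac{c'}4\ln(1+N/\beta)$ in-neighbors in each group.

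iii) The quantity $\max_i|K_i|$ at most doubles in each round.
\end{proof}

\subsection{Analysis}
We combine Theorem~\ref{thm:lower} with Theorems~\ref{thm:ring} and \ref{thm:main}, recalling that a complete schedule has at least as many rounds as any in-degree of its links. The least number of links in a sufficient $G_C$, and the least number of rounds in a complete schedule, are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Interference digraph & Links & Rounds\\
\hline
Every tournament & at most $N\log_2\frac{N+1}2$ & $\Theta(\log N)$\\
Almost every tournament & $(1+o(1))N\log_2N$ & $\Theta(\log N)$\\
Worst case, $\beta\le N/2$ & $\Theta(\beta N\log(1+N/\beta))$ & $O(\beta\log N)$\\
Worst case, $\beta\le\min\{N/2,N^{1-\varepsilon}\}$ & $\Theta_\varepsilon(\beta N\log N)$ & $\Theta_\varepsilon(\beta\log N)$\\
\hline
\end{tabular}
\end{center}
A minimal strongly connected subdigraph has at most $2N-2$ edges. On a typical tournament, Algorithm 1 therefore needs more links than reachability does, by a factor of order $\log N$. On the other hand, every tournament can be refreshed in the same order of time as the complete digraph, where all players may relay all actions.

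\section{Conclusions}
We determined the worst-case order of the number of links needed for gossip-based NE seeking when players store only the actions that affect them. For $\beta\le N^{1-\varepsilon}$, we also determined the worst-case time needed to refresh all estimates, which is of order $\beta\log N$. The ring rule is local, whereas the schedule is designed from the whole interference digraph. It remains open whether the players can find such a schedule in a distributed way, and whether $\log N$ in Theorem~\ref{thm:main} can be replaced by $\log(2+\max_id_i/\beta)$.

\end{document}
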